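# Pacing-Proof Bidding in Symmetric Cost Per Action Constrained Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a second price auction, a buyer with a Cost Per Action (CPA) constraint has a linear best reply to fixed competing bids. Competing bids do not stay fixed, however: a rival whose prices go up must lower his multiplier to meet his own target.

We study buyers who anticipate this reaction. There are $n\ge2$ of them, with the same target and i.i.d. continuous values on a compact interval. We call a continuous increasing bid function *pacing-proof* if it meets the target exactly and nobody gains by leaving it once the others have rescaled it by a common factor. For every convex combination of first and second price, exactly one bid function is pacing-proof. It is a multiple of the partnership dissolution bid of Cramton, Gibbons and Klemperer. In second price it is never linear.

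We then repeat the auction over $N$ periods in a fluid model. We look for a deterministic algorithm with continuous increasing bids that keeps the CPA constraint against any single deviator and is a symmetric equilibrium, both up to a vanishing error. In second price, no algorithm with linear bids has these two properties. We construct a nonlinear one that does, for every $n$ and every known value distribution, with error $O(\log N/\sqrt N)$. In first price, for every $n$, there is a value distribution for which no such algorithm exists.

## 1 Introduction

What should you bid if you know that your competitors will re-tune their multipliers to meet their CPA?

Take a second price auction with two buyers. Click probabilities are uniform on $[0,1]$, and each buyer maximizes his clicks while paying at most 1 USD per click on average. In the symmetric equilibrium of Heymann [11], both bid $2v$ and get $1/3$ of a click per auction.

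Now let the first buyer bid $0.9$ on every display. The best reply of the second is the multiplier $9/8$, with which he wins when $v>0.8$. The first buyer then gets $0.4$ clicks for $0.36$ USD. He has ignored his own information, yet he has 20% more clicks and beats his target. The seller's revenue has fallen from $2/3$ to $0.54$.

Heymann noticed a similar gain from an affine bid in a simulation, and wondered whether such aggressive bids could harm the market. We ask what happens when *every* buyer reasons this way. Is there a bid function against which aggression does not pay?

Linear bids are the standard model of automated bidding, because they are optimal against fixed bids [1, 11]. Regret also compares strategies against fixed competing bids (see [15] for recent work). Another line of research lets advertisers misreport values or constraints to their bidding agents [2, 12, 13].

The closest results concern budgets. Raising a rival's prices to weaken him is a classical tactic there [5]. Balseiro and Gur [4] show that adaptive pacing is an approximate equilibrium in large markets. Fikioris, Sivan and Tardos [10] let one strategic buyer face one pacing controller. They show that he may want to change strategy over time and that, under a mild distributional condition, he essentially cannot beat the resulting Stackelberg value. They also report an earlier equilibrium result for the case where all values equal one. We hold the strategic buyer to a more demanding benchmark, the value he gets by not deviating, for a fixed number of buyers with random values.

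Our contributions are the following, all in the symmetric independent setting.

First, we show that there is exactly one pacing-proof bid function. In the example above it is $0.8v+0.4$. Its shape is not new: it is the equilibrium of Cramton, Gibbons and Klemperer [7] for partners who share the proceeds of an auction, and it is closely related to the bids of spiteful buyers [6, 14]. Our buyers share nothing and have no spite.

Second, every other bid function remains exploitable if the rivals restore their CPA with another smooth parameter in place of the multiplier.

Last, we allow deviations that vary over time, and the two payment rules part ways. In the fluid model, second price always admits an approximate equilibrium in algorithms that keep the constraint, while first price may not.

## 2 Model and Notations

There are $n\ge 2$ buyers, and we set $m=n-1$. Their values are independent, with a common cumulative distribution $F$ that is continuous and strictly increasing on its support $[\underline v,\bar v]\subset[0,\infty)$. We describe a buyer by his quantile $q$, which is uniform on $[0,1]$, and write $v(q)=F^{-1}(q)$.

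Each buyer maximizes his expected value, subject to an expected cost of at most $T$ times that value. Replacing $v$ by $Tv$, **we take $T=1$**.

The winner pays $1-\kappa$ times his bid plus $\kappa$ times the second highest bid, where $\kappa\in[0,1]$. Thus $\kappa=1$ is second price and $\kappa=0$ is first price.

A *bid function* is a continuous, strictly increasing map $b:[0,1]\to[0,\infty)$ of the quantile. If everybody uses $b$, each buyer gets $w$ and pays $P(b)$, where

$$w=\tfrac1n\,\mathbb E\,v(q_{(1)}),\qquad P(b)=\tfrac1n\,\mathbb E\big[(1-\kappa)b(q_{(1)})+\kappa\, b(q_{(2)})\big],$$

and $q_{(1)}\ge q_{(2)}$ are the two highest quantiles. We say that $b$ is *balanced* if $P(b)=w$. Heymann's second price equilibrium is the balanced linear bid $v/\gamma$, where $\gamma=P(v)/w$.

We single out one buyer, the *deviator*. His *strategy* is any measurable, possibly randomized, map from his quantile to a nonnegative bid. His $m$ *rivals* use a common bid function, so ties have probability zero. We write $R$ and $C$ for his expected value and cost, and $R^-$ and $C^-$ for the totals of the rivals. The *slacks* are $S=R-C$ and $S^-=R^--C^-$. The welfare loss is $\ell=nw-R-R^-\ge0$.

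**Definition.** A balanced bid function $b$ is *pacing-proof* if there are no strategy and multiplier $\alpha>0$ such that, when the rivals bid $\alpha b$,

$$C^-=R^->0,\qquad C\le R,\qquad R>w. \tag{1}$$

The three conditions say that the rivals are exactly on target, that the deviator meets his own target, and that he gains.

If the rivals use $b$ and the deviator bids $b(z)$, we call $z$ his *rank* (this is the "fake value" of [10], in quantiles). He wins with probability $G(z)=z^m$. With $g=G'$, his cost, the rivals' cost and the rivals' value are

$$
\begin{aligned}
c_b(z)&=(1-\kappa)\,b(z)G(z)+\kappa\int_0^z b\,dG,\\
\pi_b(z)&=(1-\kappa)\int_z^1 b\,dG+\kappa\Big[(1-z)g(z)b(z)+\int_z^1(1-y)g'(y)b(y)\,dy\Big],\\
r(z)&=\int_z^1 v\,dG.
\end{aligned}\tag{2}
$$

The two terms in the bracket correspond to exactly one rival above $z$, and to at least two. Wherever $b$ is differentiable,

$$
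\begin{gathered}
c_b'=gb+(1-\kappa)Gb',\qquad \pi_b'=-gb+\kappa(1-z)gb',\\
mc_b'-\pi_b'=g\,\big[nb+(z-\kappa)b'\big].
\end{gathered}\tag{3}
$$

A bid outside $[b(0),b(1)]$ can be moved to the nearest endpoint. This leaves $R$ and $R^-$ unchanged, does not increase $C$, and does not decrease $C^-$. It is therefore enough to prove Lemmas 3.3 and 5.2 for bids that have a rank.

## 3 Aggressive Bidding and Symmetric Equilibrium

We state the result for second price first, and then prove it for every $\kappa$.

### 3.1 Second Price

**Theorem 3.1 (Pacing-Proof Bid).** *In the second price auction, exactly one bid function is pacing-proof. A buyer with value $x<\bar v$ bids*

$$\alpha^*\;\mathbb E\big[\min(v_1,\dots,v_n)\ \big|\ \min(v_1,\dots,v_n)\ge x\big],$$

*where the $v_i$ are independent draws from $F$, and $\alpha^*>1$ makes the bid balanced.*

**Discussion.** The intuition is as follows. If all the buyers gain the same slack, they all raise their multipliers and the allocation does not move. Slack is thus useful only in comparison with the slack of the rivals, and a dollar added to the cost of each rival is worth a dollar saved. Partners who share the proceeds of an auction equally weigh payments in the same proportions. This is why the bid of [7] appears.

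This reasoning only gives a first order condition. The theorem covers all deviations, and it needs no hazard rate or concavity assumption on $F$.

### 3.2 Mixed Payment Rules

For $\kappa\in[0,1]$, set

$$\beta(q)=\int_0^1 n u^{n-1}\,v\big(\kappa+u(q-\kappa)\big)\,du,\qquad \alpha^*=\frac{w}{P(\beta)},\qquad b^*=\alpha^*\beta .$$

Then $\beta$ is a bid function, and for $\kappa=1$ it is the conditional expectation above. Since $(q-\kappa)^n\beta(q)=n\int_\kappa^q(y-\kappa)^{n-1}v(y)\,dy$, we have

$$n\beta+(q-\kappa)\beta'=nv\qquad(q\ne\kappa). \tag{4}$$

Moreover $\beta'>0$ for $q\neq\kappa$, because $v-\beta$ has the sign of $q-\kappa$.

**Theorem 3.2.** *For every $\kappa\in[0,1]$, we have $\alpha^*>1$, and $b^*$ is the only pacing-proof bid function. Every deviation from $b^*$ that satisfies the first two conditions of (1) has $R\le w-\ell$.*

In other words, the deviator bears at least the whole welfare loss that he causes. The proof uses two properties of $\beta$. The first is essentially the incentive property of [7]. The second says that $\beta$ meets the CPA constraint whatever the deviator does.

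**Lemma 3.3.** *If the rivals bid $\alpha\beta$ with $\alpha>0$, then for every strategy:*

*(a) $mC-C^-\ge n\alpha\,(mw-R^-)$;*

*(b) $C^-\le\alpha R^-$, with strict inequality if $R^->0$.*

*Proof.* By (3) and (4), the continuous function $mc_\beta-\pi_\beta+nr$ has zero derivative away from $\kappa$, so it is constant. Its average over a uniform rank is its value in the symmetric profile, where $mC=C^-$ and $R^-=mw$. Hence

$$mc_\beta(z)-\pi_\beta(z)=n\big(mw-r(z)\big). \tag{5}$$

We get (a) by multiplying by $\alpha$ and taking expectations.

Again by (3) and (4),

$$(r-\pi_\beta)'=-g\beta'\Big[\frac{z-\kappa}{n}+\kappa(1-z)\Big].$$

The bracket is affine in $z$. It equals $\kappa m/n$ at $0$ and $(1-\kappa)/n$ at $1$, so it is positive on $(0,1)$. As $r(1)=\pi_\beta(1)=0$, we get $\pi_\beta<r$ on $[0,1)$, which gives (b). ∎

*Proof of Theorem 3.2.* Part (b), applied to the symmetric profile, gives $P(\beta)<w$. Hence $\alpha^*>1$.

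Suppose that the rivals bid $\alpha\beta$, that $C^-=R^->0$ and that $C\le R$. Then $\alpha>1$ by (b). Put $\delta=mw-R^-$, so that $R=w+\delta-\ell$. By (a),

$$n\alpha\delta\le mC-C^-\le mR-R^-=n\delta-m\ell. \tag{6}$$

Therefore $\delta\le0$ and $R\le w-\ell$. Uniqueness is the case $b_\theta=(1+\theta)b$ of Theorem 4.1 below. ∎

Condition (1) leaves out the case where the rivals win nothing. By (b), they never need to go below $\alpha=1$. For $\alpha\ge1$, a deviator who wins everything and meets his target would satisfy (6) with $\delta>0$ and $\ell>0$, which is impossible.

## 4 Properties of the Pacing-Proof Bid

Rivals could restore their CPA with an additive offset, or with any other parameter. This does not rescue any other bid function.

**Theorem 4.1 (Other Pacing Rules).** *Let $(b_\theta)$ be bid functions, defined for real $\theta$ near $0$, such that $\theta\mapsto b_\theta$ is continuously differentiable into $C[0,1]$. Suppose that $b_0$ is balanced and that $\frac{d}{d\theta}P(b_\theta)\neq0$ at $0$.*

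*If $b_0\ne b^*$, there are $\theta$ arbitrarily close to $0$ and an increasing homeomorphism $z$ of $[0,1]$ such that bidding $b_\theta(z(q))$ against $b_\theta$ gives*

$$C^-=R^->0,\qquad C<R,\qquad R>w.$$

The proof is in Appendix B. We next compare $b^*$ with the linear equilibrium.

**Theorem 4.2 (Revenue and Shape).** *For every $\kappa$, the profile $b^*$ is efficient and brings the seller $\mathbb E\max_i v_i$. In second price, $b^*$ is not proportional to the value, and $b^*(1)<\bar v/\gamma$.*

*Proof.* The first claim holds because $b^*$ is increasing and balanced. For $\kappa=1$ we have $\beta(1)=\bar v$ and $\beta>v$ on $[0,1)$. So $\beta$ is not proportional to $v$, and $P(\beta)>P(v)$ gives $\alpha^*<1/\gamma$. ∎

The linear equilibrium of the second price auction is thus exploitable for every $F$ and $n$ in our model. Once all the buyers take this into account, the bids change, but the allocation and the revenue are those of [11].

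**Remark.** With two buyers, symmetry need not be assumed. Suppose that they use bid functions $b_1$ and $b_2$, that both constraints bind, and that neither can raise his own value by a deviation satisfying the first two conditions of (1). Each can get $w$ by using the balanced multiple of his rival's bid function. So the allocation is efficient, which forces $b_1=b_2$, and Theorem 3.2 gives $b_1=b_2=b^*$.

## 5 Dynamic Bidding Game

Theorem 3.2 concerns deviations that do not change over time. A deviator could also lose slack in one period and recover it in another, which is known to matter with budgets [10]. We now allow this.

### 5.1 Deterministic Formulation

There are $N$ periods. Each contains a unit mass of auctions, so that values and costs equal their expectations. The CPA constraint applies to the whole horizon.

An *algorithm* is a deterministic rule that chooses a bid function in each period from the buyer's own past values won and costs. It may depend on $F$, $n$ and $N$. Rivals who run the same algorithm use the same bid function in every period, by induction. The deviator chooses any sequence of strategies, and he can foresee the rivals' bid functions. If he runs the algorithm too, he gets $w$ per period.

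We say that an algorithm is:

- *$\varepsilon$-safe* if each rival's average slack per period is at least $-\varepsilon$, whatever the deviator does;
- an *$\varepsilon$-equilibrium* if every deviation with $\sum_t S_t\ge0$ has $\frac1N\sum_tR_t\le w+\varepsilon$.

The difficulty is to obtain both. Repeating a static Nash equilibrium without ever reacting gives the second property, but it does not protect the rivals' CPA.

**Theorem 5.1 (Multipliers Are Exploitable).** *Fix $F$, $n$, $\kappa$ and a bid function $b$ that is not proportional to $\beta$. There is $\varepsilon>0$ such that, for every $N$, no algorithm that only bids positive multiples of $b$ is both $\varepsilon$-safe and an $\varepsilon$-equilibrium. In second price, this covers every algorithm with linear bids.*

*Proof.* By Theorem 4.1, we can rescale $b$ so that some ranks $z(q)$ give $C^-=R^->0$, $C<R$ and $R>w$ against $b$. Let the deviator use these ranks in every period. If the rivals bid $\alpha_tb$, the values are unchanged and the costs are $\alpha_tC$ and $\alpha_tC^-$.

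Safety bounds the average of the $\alpha_t$ by $1+m\varepsilon/R^-$. For small $\varepsilon$, the deviator therefore meets his constraint and gets $R>w+\varepsilon$ per period. ∎

### 5.2 An Equilibrium Algorithm in Second Price

Let $\kappa=1$. Our algorithm has one parameter $k>0$, which changes the shape of the bid. Set $\lambda=1+n(\alpha^*-1)/m>1$ and

$$H_k(y)=k(1-y)^k\,y^{1-m}\int_0^y t^{m-1}(1-t)^{-k-1}\,dt, \tag{7}$$

$$b_k(q)=(1-q)^{-k-1}\int_q^1(1-y)^k\big[k\lambda\,v(H_k(y))+v(y)\big]\,dy, \tag{8}$$

both extended to $[0,1]$ by continuity. Appendix C shows that $H_k$ is an increasing homeomorphism of $[0,1]$ and that $H_m$ is the identity. The substitution $y=1-u(1-q)$ then shows that $b_k$ is a bid function bounded by $\lambda\bar v$. Since $m\lambda+1=n\alpha^*$, it also shows that $b_m=b^*$.

The next lemma is the main technical step.

**Lemma 5.2 (Gain and Slack).** *In second price, if the rivals bid $b_k$, then every strategy satisfies*

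$$(\lambda-1)(R-w)+S\le S^-/k. \tag{9}$$

The proof is in Appendix C. The coefficients on the left do not depend on $k$, so (9) can be summed over periods. We choose the update so that the right side telescopes. Multiplicative updates driven by the slack are standard, see [9].

**Algorithm.** Fix $K\ge\lambda\bar v$ and $\eta=1/(2K\sqrt N)$. Start from $k_1=m$. In period $t$, bid $b_{k_t}$, observe your own slack $s_t$, and set

$$k_{t+1}=\frac{k_t}{1-\eta s_t}.$$

**Theorem 5.3 (Dynamic Equilibrium).** *In second price, for every $F$, $n$ and $N$, this algorithm is an $\varepsilon_1$-equilibrium and is $\varepsilon_2$-safe, with*

$$\varepsilon_1=\frac{2K}{(\lambda-1)\sqrt N},\qquad \varepsilon_2=\frac{2K}{\sqrt N}\Big(\log(1+\sqrt N)+\frac14\Big).$$

*If everybody runs it, everybody bids $b^*$ in every period and meets the target exactly.*

*Proof.* We have $|s_t|\le K$, so $|\eta s_t|\le1/2$ and $k_t$ stays positive. Put $\theta_t=1/k_t$. Then $\eta\theta_ts_t=\theta_t-\theta_{t+1}$ and $S_t^-=ms_t$. Summing (9) gives

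$$(\lambda-1)\sum_t(R_t-w)+\sum_tS_t\le\frac{1-m\theta_{N+1}}{\eta}. \tag{10}$$

The right side is at most $2K\sqrt N$, which gives $\varepsilon_1$.

The deviator only pays rival bids, so $C_t\le K$. The left side of (9) equals $\lambda R-C-(\lambda-1)w$, and is therefore at least $-2K$. So (10) yields $m\theta_{N+1}\le1+\sqrt N$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,

$$\log(1+\sqrt N)\ge\sum_t\log(1-\eta s_t)\ge-\eta\sum_ts_t-\frac14,$$

which gives $\varepsilon_2$. Finally, $b_m=b^*$ is balanced, so $k_t$ never moves when nobody deviates. ∎

This is an approximate Nash equilibrium. We do not claim that it is subgame perfect, that the algorithm has low regret after a deviation, or that no other algorithm has the same properties.

### 5.3 Nonexistence in First Price

Theorems 3.2 and 4.2 treat all the payment rules alike. The dynamic game does not.

**Theorem 5.4 (First Price).** *Let $\kappa=0$. For every $n\ge2$ there are a distribution $F$ and $\varepsilon>0$ such that, for all large $N$, no algorithm is both $\varepsilon$-safe and an $\varepsilon$-equilibrium.*

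The proof is in Appendix D. The deviator first bids aggressively, then retreats to recover his slack. The rivals cannot answer the first phase by running a deficit, since he might never let them repay it. Our $\varepsilon$ is very small, and we have not tried to optimize it.

### 5.4 Random Actions with Two Buyers

With two buyers, the fluid approximation can be removed. Let each period be a single second price auction with fresh values. The winner receives a random reward in $[0,K]$, such as a click, whose mean given the past and the current values and bids is his value. Now $s_t$ denotes the realized slack. The deviator may use the whole past.

We add a waiting phase to the algorithm. The buyer keeps $k_t=1$ until his cumulative slack first exceeds $\Delta=2K\sqrt{N\log N}$ in absolute value. He applies the update in the periods that follow.

**Theorem 5.5.** *For $n=2$ and $\kappa=1$, there is $\varepsilon=O(\log N/\sqrt N)$ such that, in expectation and per period:*

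1. *the algorithm has slack at least $-\varepsilon$ against every deviator;*
2. *a deviator with nonnegative expected total slack gets a value of at most $w+\varepsilon$;*
3. *if both buyers run the algorithm, each gets a value of at least $w-\varepsilon$.*

*Proof.* Let $X$ be the slack accumulated during the waiting phase, so that $|X|\le\Delta+K$. On every path,

$$\sum_t\theta_ts_t=X+\frac{1-\theta_{N+1}}\eta,\qquad -\sum_ts_t\le-X+\frac{\log\theta_{N+1}+1/4}{\eta}.$$

Conditionally on the past, Lemma 5.2 shows that $\theta_ts_t$ has mean at least $(\lambda-1)(R_t-w)+S_t\ge-2K$. Taking expectations in the identity gives claim 2 and $\mathbb E\,\theta_{N+1}=O(\sqrt N)$. Claim 1 then follows from the second relation and Jensen's inequality.

If both buyers bid $b^*$ throughout, the slacks of each are i.i.d., centered and bounded by $K$. By Hoeffding's maximal inequality, one of the two cumulative slacks leaves $[-\Delta,\Delta]$ with probability at most $4/N^2$. Outside this event both algorithms do bid $b^*$ throughout, which gives claim 3. ∎

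## 6 Conclusion

When identical CPA constrained buyers anticipate each other's pacing, the linear equilibrium of the second price auction gives way to a multiple of the partnership dissolution bid. The allocation and the revenue are preserved. In second price, a one-parameter feedback rule approximately defends this bid against all unilateral dynamic deviations in the fluid model. In first price there may be no such defense.

We have assumed identical buyers and a common reaction of the rivals. Different targets and correlated values remain open. So does the stochastic game with three or more buyers, where noise separates the rivals' parameters. It would also be interesting to know for which $\kappa$ the conclusion of Theorem 5.3 can be obtained for all distributions.

## A Examples

**Uniform values.** If $v(q)=q$, then $\beta=(nv+\kappa)/(n+1)$ and

$$b^*=\frac{n(nv+\kappa)}{n^2+\kappa}.$$

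In second price, the offset is of order $1/n$. It is largest with two buyers, where $b^*=0.8v+0.4$.

**Power law, first price.** If $F(x)=x^a$ on $[0,1]$ and $\kappa=0$, then $\beta=\frac{an}{an+1}v$ and $b^*=v$. Here the static equilibrium of [11] is already pacing-proof.

**Exponential values.** This law is unbounded, so it lies outside our assumptions. Still, evaluating the formula of Theorem 3.1 for mean one gives a multiple of $v+1/n$. With two buyers this is proportional to $2v+1$, the affine bid tried in the simulation of [11].

## B Proof of Theorem 4.1

Write $b=b_0$. Let $e$ be a smooth function with compact support in $(0,1)$. For small $t$, the map $H(y)=y-te(y)$ is an increasing homeomorphism of $[0,1]$. Let the deviator use the rank $H^{-1}(q)$, which has density $1-te'$. Against $b_\theta$,

$$C=\int_0^1c_{b_\theta}(1-te'),\qquad C^-=\int_0^1\pi_{b_\theta}(1-te'),\qquad R^-=\int_0^1r\,(1-te'),$$

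$$R=\int_0^1\Big(\int_{H(y)}^1v\Big)\,dG(y).$$

These are $C^1$ functions of $(\theta,t)$. At $t=0$ we have $R=w$, $R^-=mw$ and $C^-=mC=mP(b_\theta)$. By the implicit function theorem, there is a $C^1$ curve $\theta(t)$ with $\theta(0)=0$ along which $S^-=0$.

We differentiate along this curve at $t=0$. First,

$$\frac{dR}{dt}=-\frac{dR^-}{dt}=\delta(e),\qquad\text{where }\ \delta(e)=\int_0^1ev\,dG=\int_0^1re'.$$

Next, $mS=mS-S^-=(mR-R^-)-(mC-C^-)$. The last term vanishes at $t=0$ for every $\theta$, so the motion of $\theta$ does not contribute to its derivative. Hence

$$m\frac{dS}{dt}=\sigma(e),\qquad\text{where }\ \sigma(e)=\int_0^1(nr+mc_b-\pi_b)\,e'.$$

If some $e$ has $\delta(e)>0$ and $\sigma(e)>0$, then every small $t>0$ gives the required deviation.

Suppose that there is no such $e$. Since $\delta$ and $\sigma$ are linear functionals and $\delta\neq0$, we must have $\sigma=-a\delta$ for some $a\ge0$. The continuous function $mc_b-\pi_b+(n+a)r$ then has zero distributional derivative, so it is constant.

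Put $h=b-(1+a/n)\beta$. The expressions $c_b$ and $\pi_b$ are linear in $b$, so (5) shows that $mc_h-\pi_h$ is constant. By (2) and $mG=zg$, this function is $(z-\kappa)g(z)h(z)$ plus a $C^1$ function. Thus $h$ is $C^1$ on $(0,1)\setminus\{\kappa\}$, and (3) gives $nh+(z-\kappa)h'=0$ there.

It follows that the continuous function $(z-\kappa)^nh(z)$ is constant on $[0,1]$. It vanishes at $\kappa$, so $h=0$. Then $b$ is a balanced multiple of $\beta$, that is $b=b^*$, a contradiction. ∎

## C Proof of Lemma 5.2

Throughout this appendix, $\kappa=1$.

### C.1 The ranks $H_k^{-1}$

Let $o=y/(1-y)$. Let $U$ be the minimum of $m-1$ independent uniform variables on $[0,1]$, with $U=1$ if $m=1$. The substitution $t=y(1-u)$ in (7) gives

$$H_k(y)=\int_0^1ko\,(1+ou)^{-k-1}(1-u)^{m-1}du=1-\mathbb E\,(1+oU)^{-k}. \tag{11}$$

So $H_k$ is an increasing homeomorphism of $[0,1]$. It is smooth in $(y,k)$ on $[0,1)\times(0,\infty)$, up to and including $y=0$, and $H_k'>0$ there. Its inverse is therefore jointly smooth as well.

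Since $(t/(1-t))^m$ has derivative $mt^{m-1}(1-t)^{-m-1}$, formula (7) gives $H_m(y)=y$. Differentiating (7) gives

$$(1-y)(gH_k)'=kg\,(1-H_k). \tag{12}$$

Let the deviator use the rank $H_k^{-1}(q)$, whose cumulative distribution is $H_k$. The resulting values do not depend on the rivals' bid function $b$. We denote them by

$$R_k=\int_0^1v(q)\,G(H_k^{-1}(q))\,dq,\qquad R_k^-=\int_0^1vH_k\,dG.$$

By (2) and (12), the costs satisfy, for every $b$,

$$C^-=\int_0^1(1-y)\,b\,(gH_k)'\,dy=k\int_0^1b\,(1-H_k)\,dG=kC. \tag{13}$$

### C.2 Reduction to a concavity property

Against $b_k$, the quantity $k(\lambda R-C)-S^-$ is the expectation of

$$k\lambda v(q)G(z)-kc_{b_k}(z)-r(z)+\pi_{b_k}(z).$$

By (8), $(1+k)b_k-(1-z)b_k'=k\lambda v(H_k(z))+v(z)$. By (3), the derivative in $z$ of the displayed expression is therefore

$$k\lambda g(z)\big[v(q)-v(H_k(z))\big].$$

So the best rank is $H_k^{-1}(q)$, and for this strategy the costs cancel by (13). Thus every strategy against $b_k$ satisfies

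$$k(\lambda R-C)-S^-\le k\lambda R_k-R_k^-. \tag{14}$$

To obtain (9), it remains to show that

$$\varphi(k):=k\lambda R_k-R_k^--k(\lambda-1)w\le0\qquad\text{for all }k>0.$$

We have $\varphi(m)=0$. Let $C_k$ be the cost of the ranks $H_k^{-1}$ against $b_m=b^*$. Applying (14) with index $m$ to this strategy, and using (13), we get

$$m(\lambda R_k-C_k)-R_k^-+kC_k\le m(\lambda-1)w.$$

Equivalently,

$$\varphi(k)\le(k-m)\big[\lambda R_k-C_k-(\lambda-1)w\big]. \tag{15}$$

As $k\to m$, both $R_k$ and $C_k$ tend to $w$, so the bracket tends to $0$.

Now set $A(k)=(1+k)R_k$ and $B(k)=(1+1/k)R_k^-$. We show below that **$A$ is concave and $B$ is convex**. Then

$$\psi(k)=(1+1/k)\varphi(k)=\lambda A(k)-B(k)-(\lambda-1)(1+k)w$$

is concave and vanishes at $m$. If $\psi(k_0)>0$ for some $k_0$, then $\psi(k)\ge\psi(k_0)|k-m|/|k_0-m|$ for all $k$ between $m$ and $k_0$. This contradicts (15) near $m$. Hence $\varphi\le0$.

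### C.3 Convexity of $B$

Let $J(y)=\int_0^yH_k\,dG$. Integrating (12) gives

$$(1+k)J(y)=kG(y)-(1-y)g(y)H_k(y). \tag{16}$$

Both $A$ and $B$ are linear in $v$. If $v$ is replaced by the constant $1$, they both equal $1$, since $J(1)=k/(1+k)$. Moreover $v(q)=v(0)+\int\mathbf 1\{q>a\}\,dv(a)$. It is therefore enough to treat the step functions $v=\mathbf 1\{q>a\}$ with $a\in(0,1)$.

For such a step, (16) gives

$$B(k)=1-G(a)+(1-a)g(a)\,\frac{H_k(a)}k.$$

By (7), $H_k(a)/k$ is a positive mixture of the exponentials $k\mapsto\big(\frac{1-a}{1-t}\big)^k$. So $B$ is convex.

### C.4 Concavity of $A$

From now on $y=H_k^{-1}(a)$, $o=y/(1-y)$ and $Q=G(y)$ are functions of $(a,k)$. A dot denotes the derivative in $k$ at fixed $a$, and $\bar a=1-a$. For the step at $a$ we have $A=1-D$, where

$$D(a,k)=(1+k)\int_0^aQ(u,k)\,du. \tag{17}$$

We prove that $\ddot D\ge0$ by means of a differential inequality in $a$.

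**A differential identity.** The integral in (17) equals $aQ-J(y)$. By (16),

$$D=a\big[Q+(1-y)g(y)\big]-k\bar aQ.$$

Viewed as a function of $Q=y^m$, the bracket has derivative $(m-1)/o$. Define

$$\chi=\frac{(m-1)a}{k\bar a\,o}\ge0,\qquad M=k\bar a(1-\chi),\qquad \rho=-\frac{k\dot o}{o}.$$

By (12), $M=(1-y)H_k'(y)>0$. Differentiating in $k$, we find $\dot D=-\bar aQ-M\dot Q$ and $\dot M=\bar a(1-\chi\rho)$. Hence

$$\ddot D=-\bar a(2-\chi\rho)\dot Q-M\ddot Q.$$

On the other hand, (17) gives $\partial_a\ddot D=2\dot Q+(1+k)\ddot Q$. Eliminating $\ddot Q$,

$$(1+k)\ddot D+M\,\partial_a\ddot D=-\bar a\,\dot Q\,\big[2+2k\chi-(1+k)\chi\rho\big]. \tag{18}$$

**The right side of (18) is nonnegative.** Put $\zeta=\log(1+oU)$, so that (11) reads $\bar a=\mathbb E\,e^{-k\zeta}$. Write $\langle\cdot\rangle$ for the expectation under the probability weight $e^{-k\zeta}/\bar a$, and set

$$\mu=\langle\zeta\rangle>0,\qquad x=\langle e^{-\zeta}\rangle\in(0,1).$$

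We have $o\,\partial\zeta/\partial o=1-e^{-\zeta}$. Differentiating $\bar a=\mathbb E\,e^{-k\zeta}$ in $k$ thus gives $\rho=\mu/(1-x)$. In particular $\dot o<0$ and $\dot Q<0$.

If $m=1$, then $\chi=0$ and the bracket in (18) equals $2$. Let $m\ge2$. Under $\langle\cdot\rangle$, the variable $\zeta$ has a density proportional to

$$e^{(1-k)t}\,(1+o-e^t)^{m-2},\qquad 0\le t\le\log(1+o).$$

We need three estimates.

1. **$\chi\le x$.** Differentiating (11) in $\log o$ gives $k\bar a(1-x)=y(1-y)H_k'(y)=yM$. So $1-x=y(1-\chi)\le1-\chi$.

2. **$\rho\le1/x$.** The density is log-concave, so its survival function $\Psi$ is log-concave [3], with $\Psi(0)=1$. Hence $\Psi(t)-e^{-t/\mu}$ changes sign at most once on $(0,\infty)$, from positive to negative. It has integral zero, so its integral against the decreasing function $e^{-t}$ is nonnegative. Therefore $1-x=\int_0^\infty e^{-t}\Psi(t)\,dt\ge\mu/(1+\mu)$. This means $\mu\le(1-x)/x$.

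3. **$kx\ge k-1$.** This is clear for $k\le1$. For $k>1$, the density is an exponential density of rate $k-1$ times a nonincreasing function. So $\zeta$ is stochastically smaller than that exponential variable, and $x\ge(k-1)/k$.

By the third estimate, $1+k-2kx\le2$. The first two then give

$$(1+k)\chi\rho-2k\chi\le\frac\chi x\,(1+k-2kx)\le2.$$

So the bracket in (18) is nonnegative, as claimed.

**Conclusion.** Fix $k$. By (17) and the smoothness of $Q$, the function $a\mapsto\ddot D(a,k)$ is smooth on $[0,1)$ and vanishes at $0$. Suppose that it is negative at some $a_1$, and let $a_0$ be its last zero before $a_1$. On $(a_0,a_1]$ we have $\ddot D<0$, so (18) and $M>0$ force $\partial_a\ddot D>0$. A function that increases from $0$ cannot be negative. Hence $\ddot D\ge0$, and $A$ is concave. ∎

## D Proof of Theorem 5.4

For real $j>0$, let the deviator use the rank $q^{1/j}$, whose cumulative distribution is $z^j$. (Ranks with a power law also appear in the zero-sum first price game of [8].) Against any bid function $b$, he pays $j\int_0^1b(z)z^{m+j-1}dz$. This is exactly $j$ times the cost of one rival.

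Take $v(q)=1-(1-q)^L$, where the integer $L$ is chosen below. For $x>0$, set

$$e(x)=x\int_0^1(1-q)^Lq^{x-1}dq=\prod_{i=1}^L\frac i{i+x}\ \sim\ \Gamma(1+x)\,L^{-x}\qquad(L\to\infty).$$

The values of the deviator and of one rival are

$$V(j)=\frac j{m+j}\big(1-e(1+m/j)\big),\qquad W(j)=\frac{1-e(m+j)}{m+j}.$$

If the rivals are exactly on target, the deviator's slack is

$$Z(j)=V(j)-jW(j)=\frac j{m+j}\big(e(m+j)-e(1+m/j)\big).$$

Choose $j_1=4m/(4m-1)$, $j_2=1/2$ and $p=1/(8n)$, so that $1+m/j_1=m+3/4$. As $L\to\infty$, the slack $Z(j_2)$ is positive of order $L^{-m-1/2}$, while $Z(j_1)\ge-O(L^{-m-3/4})$. Moreover

$$(1-p)V(j_1)\longrightarrow\frac1n\cdot\frac{n-1/8}{n-1/4}>\frac1n\ge w.$$

We can therefore fix $L$, and then $\varepsilon>0$, such that

$$(1-p)Z(j_1)+pZ(j_2)>j_1\varepsilon,\qquad (1-p)V(j_1)>w+\varepsilon. \tag{19}$$

Consider any $\varepsilon$-safe algorithm. Put $N_2=\lfloor pN\rfloor$ and $N_1=N-N_2$. The deviator uses $j_1$ in the first $N_1$ periods and $j_2$ in the last $N_2$. Let $K_1$ and $K_2$ be the total costs of one rival in the two phases. Safety gives

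$$K_1+K_2\le N_1W(j_1)+N_2W(j_2)+\varepsilon N.$$

After the first phase, the deviator could instead outbid everybody until the end, which would freeze the rivals' slack. Safety against that deviation gives

$$K_1\le N_1W(j_1)+\varepsilon N.$$

Since $j_1>j_2$, the deviator's total cost satisfies

$$
\begin{aligned}
j_1K_1+j_2K_2&=(j_1-j_2)K_1+j_2(K_1+K_2)\\
&\le N_1j_1W(j_1)+N_2j_2W(j_2)+j_1\varepsilon N.
\end{aligned}
$$

His total slack is thus at least $N_1Z(j_1)+N_2Z(j_2)-j_1\varepsilon N$, and his total value is at least $N_1V(j_1)$. By (19), for all large $N$, the first quantity is positive and the second exceeds $(w+\varepsilon)N$. The algorithm is therefore not an $\varepsilon$-equilibrium. ∎
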